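\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{principle}{Principle}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\body}{body}
\DeclareMathOperator{\graph}{graph}
\newcommand{\Alp}{\mathfrak{P}}
\newcommand{\Abd}{\mathfrak{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\IC}{\mathbf{IC}}
\newcommand{\CS}{\mathbf{CS}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}
\title{Why Stable Models Are Causally Founded: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Why Stable Models Are Causally Founded}
\institute{}
\maketitle

\begin{abstract}
Rückschloß and Weitkämper give abductive logic programs a causal reading by
showing that their stable models are the causally founded worlds of an
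associated causal system. This paper proves their theorem directly from the
definitions. Apart from the integrity constraints, both conditions say that a
world is closed under the rules and its own external premises, while none of its
proper subsets is. One induction on explanations replaces the supported model
semantics, Bochman's completion theorem and the lemma on internal explanations
used in the original proof. The two companion results also receive
self-contained proofs: causal irrelevance implies non-interference for
consistent programs without integrity constraints, and finite stratified
programs satisfy causal irrelevance. For consistent programs without integrity
constraints, non-interference in turn implies causal irrelevance.
\keywords{Causal Logic \and Stable Model Semantics \and Abductive Logic
Programming \and Interventions}
\end{abstract}

\section{Introduction}

In the account of Pearl~\cite{Pearl}, a causal model consists of mechanisms that
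an intervention can replace one at a time. The clauses of a logic program can
serve as such mechanisms. When they form a cycle, however, it is no longer enough
to ask that every true proposition have a true cause.

\begin{example}\label{ex:banks}
Two banks have lent to each other so heavily that the failure of either ruins
the other. The first is also exposed to a market shock. Writing $x$ and $y$ for
the two failures and $u$ for the shock, one obtains the clauses
\[
  x \leftarrow u \qquad\qquad x \leftarrow y \qquad\qquad y \leftarrow x .
\]
In the world $\{\neg u, x, y\}$, each failure has a cause, namely the other
failure. Yet neither can be traced back to the shock.
\end{example}

Logic programming rejects this world because it is not a stable
model~\cite{GL}. The theory of Eelink et al.~\cite{ERW}, which builds on that of
Bochman~\cite{Bochman21}, rejects it because it is not causally founded.
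Rückschloß and Weitkämper~\cite{RW} prove that these two verdicts always agree.
They assess programs against five principles, paraphrased here.

\begin{principle}[Causal Foundation]\label{pr:foundation}
An explanation starts from premises that the model takes as given.
\end{principle}
\begin{principle}[Natural Necessity]\label{pr:necessity}
Whatever is explained is true.
\end{principle}
\begin{principle}[Sufficient Causation]\label{pr:sufficiency}
Whatever is true is explained.
\end{principle}
\begin{principle}[Causal Irrelevance~\cite{Williamson}]\label{pr:irrelevance}
Adding effects that nobody has observed excludes no state of their causes.
\end{principle}
\begin{principle}[Non-Interference]\label{pr:interference}
An intervention affects only its targets and what lies downstream of them.
\end{principle}

This work simplifies the proof of their correspondence.
Theorem~\ref{thm:main} identifies stable models with the worlds that obey
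Principles~\ref{pr:foundation}--\ref{pr:sufficiency}, for all abductive logic
programs, stratified or not. Its proof uses no earlier result.
For consistent programs without integrity constraints,
Theorem~\ref{thm:interference} derives Principle~\ref{pr:interference} from
Principle~\ref{pr:irrelevance}, and Proposition~\ref{prop:converse} gives the
converse. Theorem~\ref{thm:stratified} verifies Principle~\ref{pr:irrelevance}
for finite stratified programs. The three theorems are Theorems~4--6
of~\cite{RW}; only their proofs and the proposition are contributed here.

\section{Preliminaries}

We recall the definitions of~\cite{RW} that the statements require. Fix an
alphabet $\Alp$ of propositions, also called atoms. A \textbf{world} $\omega$ is
a set of literals that contains exactly one of $p$ and $\neg p$ for each
$p \in \Alp$. For $U \subseteq \Alp$, its restriction $\omega|_U$ consists of its
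literals over $U$.

\subsection{Abductive Logic Programming}

\begin{definition}[Logic Programs]
A \textbf{clause} $C$ has the form $h \leftarrow b_1,\dots,b_n$, with an atom
$\head(C) := h$ and a finite set of literals $\body(C) := \{b_1,\dots,b_n\}$.
If $n=0$, it is a \textbf{fact} and is identified with $h$. A \textbf{logic
program} $\bP$ is a set of clauses.

The graph $\graph(\bP)$ on $\Alp$ has an edge $p \to \head(C)$ whenever $p$ or
$\neg p$ lies in the body of a clause $C \in \bP$. In the second case the edge is
\textbf{negative}. If no negative edge lies on a directed cycle, $\bP$ is
\textbf{stratified}.
\end{definition}

Programs are finite in~\cite{RW}. Here finiteness is needed only in
Theorem~\ref{thm:stratified}, and is assumed only there. As in~\cite{RW},
stability is defined by unfounded sets~\cite{SZ}.

\begin{definition}[Stable Models]
A non-empty set of atoms $I \subseteq \omega$ is \textbf{unfounded} for $\omega$
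and $\bP$ if no $C \in \bP$ has $\head(C) \in I$ and
$\body(C) \subseteq \omega \setminus I$. A world is a \textbf{stable model} of
$\bP$ if it satisfies all clauses of $\bP$ and has no unfounded set.
\end{definition}

An unfounded set contains no fact. Moreover, an atom that heads no clause is
false in every stable model, since it would otherwise form an unfounded
singleton.

\begin{definition}[Abductive Logic Programs~\cite{KM}]
An \textbf{abductive logic program} $\cP = (\bP,\Abd,\IC)$ consists of a logic
program $\bP$, a set $\Abd \subseteq \Alp$ of \textbf{abducibles} that head no
clause of $\bP$, and a set $\IC$ of \textbf{integrity constraints}
$\bot \leftarrow b_1,\dots,b_n$. A world $\omega$ is a \textbf{stable model} of
$\cP$ if it satisfies $\IC$ and is a stable model of
$\bP \cup (\omega \cap \Abd)$. If every subset of $\Abd$ equals
$\omega \cap \Abd$ for some stable model $\omega$, then $\cP$ is
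\textbf{consistent}.
\end{definition}

\begin{definition}[Interventions]
Let $\cP = (\bP,\Abd,\emptyset)$, and let $\bi$ be an \textbf{assignment} on
$S \subseteq \Alp$, that is, a world over $S$. Form $\bP_\bi$ by deleting the
clauses with head in $S$ and adding the atoms in $\bi$ as facts. The
\textbf{modified program} is $\cP_\bi := (\bP_\bi, \Abd \setminus S, \emptyset)$.
\end{definition}

\subsection{Causal Systems}

\begin{definition}[Explainability~\cite{Bochman21,RW}]
A \textbf{causal rule} $\lambda \Rightarrow l$ has a finite set of literals
$\lambda$ as its cause and a literal $l$ as its \textbf{effect}. For a set
$\Gamma$ of causal rules, $\Rrightarrow_\Gamma$ is the least relation between
sets of literals and literals with the following properties.
\begin{description}
\item[Rules.] $\lambda \Rrightarrow_\Gamma l$ for every rule
  $\lambda \Rightarrow l$ in $\Gamma$.
\item[Monotonicity.] $\lambda \Rrightarrow_\Gamma l$ implies
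  $\lambda \cup \lambda' \Rrightarrow_\Gamma l$.
\item[Cut.] $\lambda' \Rrightarrow_\Gamma l$ and
  $\lambda \cup \{l\} \Rrightarrow_\Gamma l'$ imply
  $\lambda \cup \lambda' \Rrightarrow_\Gamma l'$.
\item[Contradiction.] $\{p,\neg p\} \Rrightarrow_\Gamma l$ for every atom $p$
  and literal $l$.
\end{description}
\end{definition}

\begin{definition}[Causal Systems~\cite{ERW,RW}]
A \textbf{causal system} $\CS = (\Delta,\cE,\cO)$ consists of a set $\Delta$ of
causal rules, a set $\cE$ of literals called \textbf{external premises}, and a
set $\cO$ of formulas called \textbf{observations}. It has \textbf{default
negation} if $\cE$ contains all negative literals and no effect of a rule in
$\Delta$.

Put $\Delta(\CS) := \Delta \cup \{ l \Rightarrow l \mid l \in \cE \}$, where the
added rules are called \textbf{defaults}. A world $\omega$ is \textbf{causally
founded} if it satisfies $\cO$ and
\[
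  \omega = \{\, l \mid \omega \cap \cE \Rrightarrow_{\Delta(\CS)} l \,\}.
\]
\end{definition}

Starting from $\omega \cap \cE$ expresses Principle~\ref{pr:foundation}, and the
two inclusions express Principles~\ref{pr:necessity} and~\ref{pr:sufficiency}.

\section{Problem Statement}

The proof of the correspondence in~\cite{RW} argues differently in its two
directions. One passes from stable to supported models, compares Clark's
completion~\cite{Clark} with the completion of a causal theory, and applies
Bochman's completion theorem~\cite[Theorem~8.115]{Bochman05}. The other applies
that theorem again and divides explanations into internal and external ones. It
then needs an induction on derivations, whose cut case calls on a second
soundness argument. The problem is to find one elementary property of
explanations that serves both directions.

\section{Main Result}

The translation turns clauses into causal rules. Abducibles and negative
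literals are accepted without explanation.

\begin{definition}[Bochman Transformation~\cite{RW}]
For $\cP = (\bP,\Abd,\IC)$, let $\CS(\cP) := (\Delta,\cE,\IC)$, where
\[
  \Delta := \{ \body(C) \Rightarrow \head(C) \mid C \in \bP \},
  \qquad
  \cE := \Abd \cup \{ \neg p \mid p \in \Alp \}.
\]
\end{definition}

\begin{theorem}[Bochman Transformation]\label{thm:main}
The map $\cP \mapsto \CS(\cP)$ is a bijection from abductive logic programs onto
the causal systems with default negation whose observations are integrity
constraints. A world is a stable model of $\cP$ if and only if it is a causally
founded world of $\CS(\cP)$.
\end{theorem}

\begin{proof}
The inverse map reads rules as clauses and sets $\Abd := \cE \cap \Alp$ and
$\IC := \cO$. It yields an abductive logic program, since default negation makes
every effect an atom outside $\cE$.

Both conditions on a world require it to satisfy $\IC$, so fix a world $\omega$
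that does. Write $\Rrightarrow$ for $\Rrightarrow_{\Delta(\CS(\cP))}$ and put
\[
  E := \omega \cap \cE, \qquad K := \{\, l \mid E \Rrightarrow l \,\}.
\]
Thus $\omega$ is causally founded exactly when $K = \omega$. Call a set $X$ of
literals \textbf{closed} if it contains $E$ and the head of every clause of
$\bP$ whose body it contains.

\smallskip\noindent
(a) \emph{$\omega$ is stable if and only if it is closed and has no closed proper
subset.}
Being closed means for $\omega$ that it satisfies $\bP$. In that case, for
$\emptyset \neq I \subseteq \omega$, the set $\omega \setminus I$ is closed
exactly when $I \cap E = \emptyset$ and no clause of $\bP$ with head in $I$ has
its body in $\omega \setminus I$. Since $I \cap E = \emptyset$ says that $I$
consists of atoms outside $\omega \cap \Abd$, this is the definition of $I$ being
unfounded for $\omega$ and $\bP \cup (\omega \cap \Abd)$.

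\smallskip\noindent
(b) \emph{$K$ is closed.}
The defaults and monotonicity give $E \subseteq K$. For a clause
$h \leftarrow b_1,\dots,b_n$ of $\bP$, monotonicity gives
$E \cup \{b_1,\dots,b_n\} \Rrightarrow h$. If all $b_j$ lie in $K$, then $n$ cuts
give $E \Rrightarrow h$.

\smallskip\noindent
(c) \emph{Every closed $X \subseteq \omega$ contains $K$.}
We show by induction on the derivation of $\lambda \Rrightarrow l$ that
$\lambda \subseteq X$ implies $l \in X$; then take $\lambda = E$. This holds for
the rules of $\Delta$ because $X$ is closed, for defaults trivially, and for
contradiction because $X \subseteq \omega$ contains no pair $p,\neg p$.
Monotonicity clearly preserves it. In a cut with
$\lambda \cup \lambda' \subseteq X$, the first premise gives $l \in X$, and then
the second gives $l' \in X$.

\smallskip
If $\omega$ is stable, then $K$ is a closed subset of $\omega$ by (a)--(c), so
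$K = \omega$ by~(a). If $K = \omega$, then $\omega$ is closed by (b) and has no
closed proper subset by (c), so it is stable by~(a).~\qed
\end{proof}

\begin{remark}
The words ``whose observations are integrity constraints'' are left implicit
in~\cite{RW}. They are needed for a literal bijection, because a causal system
may observe arbitrary formulas. They restrict only the syntax: by conjunctive
normal form, every formula is equivalent to finitely many integrity constraints.
Finite $\bP$ and $\IC$ correspond to finite $\Delta$ and $\cO$.
\end{remark}

\begin{example}
In Example~\ref{ex:banks}, let $\Abd := \{u\}$. The world $\{\neg u,x,y\}$ has
the closed proper subset $\{\neg u\}$. By (a) this subset shows that the world is
not stable, and by (c) it shows that neither failure is explained.
\end{example}

We turn to Principles~\ref{pr:irrelevance} and~\ref{pr:interference}. For
$S \subseteq \Alp$, let $\Alp^{>S}$ consist of the atoms outside $S$ that can be
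reached from $S$ in $\graph(\bP)$. Put
$\Alp^{<S} := \Alp \setminus (S \cup \Alp^{>S})$, and let $\bP^{>S}$ consist of
the clauses of $\bP$ with head in $\Alp^{>S}$. These sets always refer to the
unmodified program $\bP$.

\begin{definition}[Causal Irrelevance~\cite{RW}]
The program $\cP = (\bP,\Abd,\IC)$ satisfies \textbf{causal irrelevance} if
$\bP^{>S} \cup \sigma$ has a stable model for every $S \subseteq \Alp$ and every
set of atoms $\sigma \subseteq \Alp \setminus \Alp^{>S}$.
\end{definition}

In~\cite{RW} this condition is imposed on consistent programs only. We state
consistency separately.

Following Lifschitz and Turner~\cite{LT}, call $U \subseteq \Alp$ a
\textbf{splitting set} of $\cQ = (\bQ,\mathfrak{B},\emptyset)$ if no edge of
$\graph(\bQ)$ enters $U$ from outside. The clauses with head in $U$ then mention
only atoms of $U$. With the abducibles $\mathfrak{B} \cap U$, they form an
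abductive logic program $\cQ|_U$ over the alphabet $U$. The body of such a clause
lies in $\omega \setminus I$ exactly when it lies in
$\omega|_U \setminus (I \cap U)$. This has two immediate consequences.
\begin{itemize}
\item[(i)] If $\omega$ is a stable model of $\cQ$, then $\omega|_U$ is one of
  $\cQ|_U$. Indeed, a set unfounded for $\omega|_U$ would be unfounded for
  $\omega$.
\item[(ii)] If $\omega|_U$ is a stable model of $\cQ|_U$, then every set $I$
  unfounded for $\omega$ and $\bQ \cup (\omega \cap \mathfrak{B})$ misses $U$.
  Otherwise $I \cap U$ would be unfounded for $\omega|_U$.
\end{itemize}
The set $\Alp^{<S}$ is a splitting set of $\cP$, because no edge leaves
$S \cup \Alp^{>S}$. It remains one after an intervention, which adds no edges.
Write $\cP^{<S} := \cP|_{\Alp^{<S}}$. Both non-trivial implications of the next
theorem are instances of one lemma.

\begin{lemma}\label{lem:extend}
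Let $\cP = (\bP,\Abd,\emptyset)$ satisfy causal irrelevance, and let
$T \subseteq \Alp$. Let $\cQ = (\bQ,\mathfrak{B},\emptyset)$ be either $\cP$ or
$\cP_\bi$ for an assignment $\bi$ on $T$, and assume that $T$ is a splitting set
of $\cQ$. If $\tau$ and $\rho$ are stable models of $\cQ|_T$ and
$\cQ|_{\Alp^{<T}}$, respectively, then $\tau \cup \rho$ extends to a stable model
of $\cQ$.
\end{lemma}

\begin{proof}
Put $\sigma := (\tau \cup \rho) \cap \Alp$, and let $\omega$ be a stable model of
$\bP^{>T} \cup \sigma$. Outside $\Alp^{>T}$, the atoms of $\sigma$ are facts of
this program and the other atoms head no clause. Hence $\omega$ extends
$\tau \cup \rho$. The remaining clauses of $\bQ$, those with head in
$\Alp^{>T}$, are the clauses of $\bP^{>T}$. So $\omega$ satisfies all of $\bQ$.
By (ii), a set unfounded for $\omega$ and $\bQ \cup (\omega \cap \mathfrak{B})$
lies in $\Alp^{>T}$. It would then be unfounded for $\omega$ and
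$\bP^{>T} \cup \sigma$, which is impossible.~\qed
\end{proof}

\begin{theorem}[Non-Interference]\label{thm:interference}
Let $\cP = (\bP,\Abd,\emptyset)$ be consistent and satisfy causal irrelevance,
and let $\bi$ be an assignment on $S \subseteq \Alp$. For a world $\nu$ over
$\Alp^{<S}$, the following are equivalent:
\begin{enumerate}
\item $\nu$ extends to a stable model of $\cP$.
\item $\nu$ is a stable model of $\cP^{<S}$.
\item $\nu$ extends to a stable model of $\cP_\bi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L := \Alp^{<S}$. Since $\cP|_L = \cP_\bi|_L = \cP^{<S}$, each of 1 and 3
implies 2 by~(i). Now assume 2.

For 3, apply Lemma~\ref{lem:extend} to $\cQ = \cP_\bi$ with $T = S$,
$\tau = \bi$ and $\rho = \nu$. Here no edge enters $S$, and $\cP_\bi|_S$ consists
of the atoms in $\bi$ as facts, so it has the stable model $\bi$.

For 1, apply the lemma to $\cQ = \cP$ with $T = L$ and $\tau = \nu$. As $\rho$,
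take the restriction to $\Alp^{<L}$ of any stable model of $\cP$. Such a model
exists by consistency, and its restriction is stable by~(i).~\qed
\end{proof}

Rückschloß and Weitkämper~\cite{RW} ask whether a suitable formalization of
Principle~\ref{pr:interference} is equivalent to Principle~\ref{pr:irrelevance}.
The conclusion of Theorem~\ref{thm:interference} is such a formalization.

\begin{proposition}\label{prop:converse}
Let $\cP = (\bP,\Abd,\emptyset)$ be consistent. If statement~1 of
Theorem~\ref{thm:interference} implies statement~3 for all
$S \subseteq \Alp \setminus \Abd$, all $\bi$ and all $\nu$, then $\cP$ satisfies
causal irrelevance.
\end{proposition}

\begin{proof}
Given $T \subseteq \Alp$ and $\sigma \subseteq \Alp \setminus \Alp^{>T}$, put
$S := \Alp \setminus (\Alp^{>T} \cup \Abd)$, and let $\bi$ be the assignment on
$S$ with true atoms $\sigma \cap S$. No edge ends in an abducible, so
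$\Abd \subseteq \Alp^{<S}$. By consistency and the hypothesis, $\cP_\bi$
therefore has a stable model $\omega$ with
$\omega \cap \Abd = \sigma \cap \Abd$. It is a stable model of
$\bP_\bi \cup (\sigma \cap \Abd) = \bP^{>T} \cup \sigma$.~\qed
\end{proof}

The last result follows at once from the existence of stable models of
stratified programs~\cite{GL}, which is how it is obtained in~\cite{RW}. We do
not shorten that deduction. We include an existence proof, in the manner of
Przymusinski's perfect models~\cite{Przymusinski}, so that nothing has to be
imported.

\begin{theorem}\label{thm:stratified}
If $\bP$ is finite and stratified, then $\cP = (\bP,\Abd,\IC)$ satisfies causal
irrelevance. If moreover $\IC = \emptyset$, then $\cP$ is consistent.
\end{theorem}

\begin{proof}
It suffices to find a stable model of $\bQ \cup \sigma$ for every
$\bQ \subseteq \bP$ and $\sigma \subseteq \Alp$. For consistency, take
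$\bQ = \bP$ and $\sigma \subseteq \Abd$; the abducibles outside $\sigma$ head no
clause and so are false.

Let the rank of an atom be the number of its ancestors in $\graph(\bQ)$, itself
included. Rank never decreases along an edge. It increases along a negative
edge, since such an edge lies on no cycle. List the heads $h_1,\dots,h_m$ of
$\bQ$ by non-decreasing rank. Consider the worlds that satisfy $\bQ \cup \sigma$
and whose true atoms lie in $\sigma \cup \{h_1,\dots,h_m\}$. Making all of these
atoms true gives one. Let $\omega$ be the lexicographically first along
$h_1,\dots,h_m$, with false before true.

Suppose that $I$ is unfounded for $\omega$ and $\bQ \cup \sigma$. Then $I$ misses
$\sigma$ and so consists of heads. Let $h_j$ be the first of them and $k$ its
rank. Obtain $\omega'$ from $\omega$ by making the atoms of $I$ false and then
all heads of rank above $k$ true. This keeps $\sigma$ true, keeps the values of
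$h_1,\dots,h_{j-1}$ and makes $h_j$ false. By the choice of $\omega$, the world
$\omega'$ must violate some $C \in \bQ$, whose head then has rank at most $k$.
The positive literals of $\body(C) \subseteq \omega'$ have rank at most $k$, so
they lie in $\omega \setminus I$. Its negated atoms have rank below $k$, where
$\omega$ and $\omega'$ agree. Thus $\body(C) \subseteq \omega \setminus I$. As
$\omega$ satisfies $C$ and $I$ is unfounded,
$\head(C) \in \omega \setminus I$. Hence $\head(C) \in \omega'$, a
contradiction.~\qed
\end{proof}

\section{Conclusion and Related Work}

Theorem~\ref{thm:main} rests on one fact: explanations cannot lead out of a
closed subset of a world. Together with Theorems~\ref{thm:interference}
and~\ref{thm:stratified}, it recovers the conclusion of~\cite{RW} that finite
stratified programs without integrity constraints obey all five principles.

The closest work is the original proof~\cite{RW}, and we know of no other proof
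of Theorem~\ref{thm:main}. Later work by its authors~\cite{RW26,W26} builds on
the result. The iterated cut in step~(b) is taken from~\cite{RW}, as is the idea
that the true but unexplained atoms would form an unfounded set. The saving comes
from step~(c), which treats all closed subsets at once. For $X = \omega$, it
replaces the passage through supported models and the two completions. For
$X = \omega \setminus I$, it replaces Definition~15 and Lemma~1 of~\cite{RW}, and
its cut case needs no separate soundness argument. The other use of the
completion theorem, to see that a causally founded world satisfies the clauses,
is covered by step~(b).

The ingredients are classical. Van Gelder~\cite{VanGelder} and Eshghi and
Kowalski~\cite{EK} treat negative literals as additional facts or hypotheses of a
positive program. Step~(a) is the familiar link between unfounded sets and
minimality~\cite{SZ}, and steps~(b) and~(c) follow the standard description of
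Horn consequence by a least closed set. Makinson and van der Torre~\cite{MT} use
such a description for input/output logics with cut. On the causal side,
Bochman~\cite{Bochman23} relates Reiter's default logic to a default semantics of
causal theories that is close in spirit to causal foundedness.

The proof of Theorem~\ref{thm:interference} uses the same two partitions of the
alphabet as~\cite{RW}. It handles them by a single lemma, and the
observations~(i) and~(ii) stand in for the splitting theorem of Lifschitz and
Turner~\cite{LT}.

The argument for Theorem~\ref{thm:main} relies on clauses having a single atom as
head, so that closed sets are preserved under intersection. Disjunctive
programs, which~\cite{RW} proposes for future study, are not covered.

\end{document}
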